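\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\df}[1]{\emph{#1}}
\newcommand{\N}{\textsf{N}}
\newcommand{\before}{\preceq}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Worst-case slowdown is the approximation threshold\\ for series-parallelisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An activity network (task graph) that is not series-parallel must be given extra precedence constraints before it can be written with nested fork and join. We determine how well these constraints can be chosen in polynomial time, when durations are known and processors are unlimited. Let $\kappa$ be the supremum, over all networks and workloads, of the slowdown of the best series-parallel extension. For every fixed $\epsilon>0$ we give a polynomial-time algorithm that achieves slowdown at most $\kappa+\epsilon$. For every fixed $c$ with $1\le c<\kappa$ we prove that it is NP-hard to distinguish networks that can be series-parallelised with no slowdown at all from networks that require slowdown greater than $c$. This holds even for integer durations and a makespan depending only on $c$. So, unless $\mathrm{P}=\mathrm{NP}$, the approximation threshold of Salamon and Galpin's minimum series-parallelisation problem is exactly $\kappa$. We characterise $\kappa$ by a problem about nested intervals on a line. We do not find its exact value, but it lies between $3$ and $4$, so the conjectured bound of $4/3$ fails.
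\end{abstract}

\section{Introduction}

Many parallel programming environments offer two ways to combine pieces of code: one after the other, or side by side until both have finished. Programs built in this way are \df{series-parallel} (SP). They are convenient to write, analyse and schedule, but the dependencies of a computation often do not have this form. A programmer or compiler must then add precedence constraints until they do, a step called \df{series-parallelisation}. The new constraints can lengthen the critical path, and the factor by which it grows is the \df{slowdown}.

Van Gemund \cite{vG} conjectured that slowdown at most two can be achieved without knowing the workload, that is, the durations of the activities. Methods for series-parallelisation were developed by Gonz\'alez-Escribano, van Gemund and Carde\~noso-Payo \cite{GGC}. Salamon \cite{Sal} made the weaker conjecture that slowdown is bounded when the workload is known. Salamon and Galpin \cite{SG} refuted van Gemund's conjecture, proposed the bound $4/3$ for known workloads, and verified it for up to six activities. They also introduced the problem of finding an SP extension of least makespan, MINIMUM SERIES-PARALLELISATION (MSP). They gave an algorithm with an exponential approximation ratio and asked whether MSP is NP-hard. They suggested that it might be hard to approximate within $4/3-\epsilon$, or even exp-APX-hard.

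There are two questions here. The combinatorial one asks for the worst slowdown $\kappa$ that a network with known workload can force. The computational one asks how close an efficient algorithm can come to the best extension of the network it is given. The answers need not agree, since an algorithm might do very well on all networks that have a good extension.

This paper shows that they do agree. Throughout, the workload is known, there are enough processors, and activities may not be split or duplicated. For every fixed $\epsilon>0$, slowdown $\kappa+\epsilon$ can be achieved in polynomial time (Theorem~\ref{thm:alg}). Our main result (Theorem~\ref{thm:hard}) is that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm guarantees any constant below $\kappa$, \emph{even on networks that have an SP extension with no slowdown}. Neither proof needs the value of $\kappa$. We do not determine it, but we reduce it to a question about intervals and show that $3\le\kappa\le4$ (Theorem~\ref{thm:kappa}). In particular MSP has a $4$-approximation, and is NP-hard to approximate within any constant below $3$.

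Sharp thresholds are known for precedence-constrained scheduling on a limited number of processors. Svensson \cite{Sve} obtained the threshold two from a variant of the unique games conjecture. Jansen and Ohnesorge \cite{JO} obtain it assuming only $\mathrm{P}\ne\mathrm{NP}$, and also treat moldable jobs. Those problems are hard because activities compete for processors, and MSP has no such competition. Our reduction is recursive. It uses hard instances to regulate the timing of a larger instance, and each round raises the gap by a fixed amount until it is close to $\kappa$. The source of hardness is the combinatorial gap theorem of Barto and Kozik \cite{BK}, so neither the PCP theorem nor any conjecture is needed.

We begin with an example that shows the mechanism of the reduction. Definitions and structural lemmas follow, and then the bounds on $\kappa$, the algorithm and the hardness proof. The last section draws the consequences for MSP.

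\section{Motivating example}\label{sec:eg}

Write $\oplus$ for parallel composition and juxtaposition for series composition. Consider a producer and a consumer,
\[
P=x_1\,(x_2x_3\oplus q),\qquad C=(y_1y_2\oplus p)\,y_3 ,
\]
where each $x_i$ and $y_i$ has duration $1$, and $p$ and $q$ have duration $2$. Each is SP with makespan $3$. Now let the consumer read from the producer, so that $x_1$ precedes $y_2$ and $x_2$ precedes $y_3$. The makespan is still $3$. However, $x_1,p,q,y_3$ now form the four-activity example of \cite{SG}, and every SP extension has makespan at least $4$. The links have forced $p$ and $q$ to share one system of forks and joins, which cannot suit them both.

Next repeat this for $k$ rounds, with $P_b$ preceding $P_{b+1}$ and $C_{b+1}$, and $C_b$ preceding $C_{b+1}$. Placing a barrier after each round costs at least $4k$. It is better to let the consumer lag by one round, as in software pipelining \cite{Lam}:
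\[
P_1\,(P_2\oplus C_1)\,(P_3\oplus C_2)\cdots(P_k\oplus C_{k-1})\,C_k .
\]
This has makespan $3(k+1)$. A lag that is paid for once makes the links harmless in every round.

With many interacting processes, deciding which of them should lag is a colouring problem, and we will show that it is hard. If no good colouring exists, then some linked processes have to run in step. We will arrange that these processes together imitate a network whose slowdown is nearly $\kappa$.

\section{Background}

We use the model of \cite{SG}, and regard the workload as part of the network.

\begin{definition}
An \df{activity network} $G$ is a finite set of activities with a strict partial order $<$ and a duration $t(v)>0$ for each activity $v$. Its \df{makespan} $T(G)$ is the largest total duration of a chain. An \df{extension} of $G$ has the same activities and durations, and an order containing $<$.
\end{definition}

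We write $G|_S$ for the subnetwork induced by $S$. A subset of a partial order is \df{connected} if its comparability graph is connected. A \df{down-set} is a subset that contains all predecessors of its elements. A map $h$ between partial orders is \df{monotone} if $x\le y$ implies $h(x)\le h(y)$.

\begin{definition}
The \df{parallel composition} $G_1\oplus G_2$ of two networks is their disjoint union. Their \df{series composition} $G_1G_2$ in addition places all of $G_1$ before all of $G_2$. A network is \df{SP} if it is given by an expression built from single activities with these two operations.
\end{definition}

Thus $T(G_1\oplus G_2)=\max\{T(G_1),T(G_2)\}$ and $T(G_1G_2)=T(G_1)+T(G_2)$. A non-empty network is SP if and only if it contains no \N, that is, no four activities whose only relations are $a<c$, $a<d$ and $b<d$ \cite{VTL}. In particular, non-empty subnetworks of SP networks are SP.

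\begin{definition}
The \df{slowdown} of an extension $H$ of $G$ is $T(H)/T(G)$. Let $T^*(G)$ be the least makespan of an SP extension of $G$, and let
\[
\kappa=\sup_G\; T^*(G)/T(G),
\]
where $G$ ranges over all non-empty networks.
\end{definition}

In the problem MSP we are given $G$, with rational durations, and must find an SP extension of makespan $T^*(G)$. The value $T^*$ does not increase when activities or constraints are removed or durations are reduced. Also $T^*(G_1\oplus G_2)=\max\{T^*(G_1),T^*(G_2)\}$. We set $T^*=0$ for the empty network.

Intervals are closed and have positive length, unless described as open. We write $|I|$ for the length of $I$, and $I\before J$ if $I$ ends no later than $J$ starts. The \df{earliest-start interval} $I_v$ of an activity $v$ has length $t(v)$, and its right end is the largest duration of a chain ending in $v$. These intervals lie in $[0,T(G)]$, and $u<v$ implies $I_u\before I_v$.

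\section{Structure of SP extensions}\label{sec:structure}

A family of intervals is \df{laminar} if any two members are nested or have disjoint interiors. We need to pass from laminar families to SP extensions and back.

\begin{lemma}\label{lem:laminar}
Suppose that each activity $v$ of $G$ has an interval $J_v\subseteq[0,M]$ with $|J_v|\ge t(v)$. If these intervals form a laminar family, and $u<v$ implies $J_u\before J_v$, then $T^*(G)\le M$.
\end{lemma}

\begin{proof}
Put $u$ before $v$ whenever $J_u\before J_v$. This defines an extension of $G$ with makespan at most $M$, in which incomparable activities have nested intervals. Suppose it contains an \N\ with $a<c$, $a<d$ and $b<d$. Then $J_b$ is nested with both $J_a$ and $J_c$. Since $J_a\before J_c$, it contains both. Now $J_b\before J_d$ gives $c<d$, a contradiction.
\end{proof}

For the other direction, let $H$ be an SP extension of $G$ and fix the parse tree of an expression for $H$. We give each node a \df{window}. The root has window $[0,T(H)]$. Both children of a parallel node inherit its window. If a series node $\alpha\beta$ has window $[a,b]$, then $\alpha$ has window $[a,a+T(\alpha)]$ and $\beta$ has window $[a+T(\alpha),b]$. The window $W_v$ of an activity $v$ is the window of its leaf.

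By induction from the root, the window of each node $\gamma$ has length at least $T(\gamma)$. If $u<v$ in $H$, then $u$ and $v$ are separated at a series node, so $W_u\before W_v$. If all durations are integers, then so are all ends of windows.

\begin{lemma}\label{lem:window}
If the windows of all activities in $S$ lie in $[a,b]$, then $T^*(G|_S)\le b-a$.
\end{lemma}

\begin{proof}
The network $H|_S$ is an SP extension of $G|_S$. The windows of any chain in it have disjoint interiors, and $|W_v|\ge t(v)$.
\end{proof}

We now generalise one round of the example in Section~\ref{sec:eg}. Each unit step is replaced by a copy of a network $X$, and there may be many linked processes.

\begin{definition}
Let $X$ be a non-empty network, $L$ a positive integer, and $D>0$. A \df{bundle} over $X$ of length $L$ and unit $D$ is specified by
\begin{itemize}
\item an oriented tree, whose vertices are called \df{strands} and whose arcs are called \df{links};
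\item a finite set of \df{payloads}, where each payload $p$ has a home strand $\sigma_p$ and integers $s_p,f_p\in[0,L]$ with $f_p-s_p\ge16$.
\end{itemize}
The bundle contains a copy $X(\sigma,i)$ of $X$, called a \df{piece}, for each strand $\sigma$ and each index $1\le i\le L$. It also contains each payload $p$ as a single activity of duration $(f_p-s_p)D$. Its order is generated by the constraints inside the pieces and the following.
\begin{enumerate}
\item All of $X(\sigma,i)$ precedes all of $X(\sigma',i+1)$, if $\sigma=\sigma'$ or there is a link from $\sigma$ to $\sigma'$.
\item A payload $p$ follows all of $X(\sigma_p,i)$ for $i\le s_p$, and precedes all of $X(\sigma_p,i)$ for $i>f_p$.
\end{enumerate}
\end{definition}

These constraints create no cycle: if a piece of index $i$ has rank $i$ and a payload $p$ has rank $s_p+\frac12$, then both kinds increase the rank.

\begin{lemma}\label{lem:easy}
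Let $B$ be a bundle over $X$ of length $L$ and unit $D$.
\begin{enumerate}
\item If $T(X)\le D$, then $T(B)\le LD$.
\item If $T^*(X)\le D$ and $B$ has at most one payload, then $T^*(B)\le LD$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, run the pieces of index $i$ within $[(i-1)D,iD]$ and run each payload $p$ during $[s_pD,f_pD]$. This respects all constraints.

For the second part, let $\alpha_i$ be the parallel composition of optimal SP extensions of all pieces of index $i$. If there is no payload, use $\alpha_1\cdots\alpha_L$. If there is one payload $p$, use
\[
\alpha_1\cdots\alpha_{s_p}\,\bigl(\alpha_{s_p+1}\cdots\alpha_{f_p}\oplus p\bigr)\,\alpha_{f_p+1}\cdots\alpha_L .\qedhere
\]
\end{proof}

The next lemma is the main structural tool. It says that if a bundle takes little more time than one of its strands needs, then the payloads of \emph{all} strands fit into a single laminar family. Its error terms do not depend on $X$ or on the size of the tree, and this will be essential.

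\begin{lemma}\label{lem:rigid}
Let $B$ be a bundle over $X$ of length $L$ and unit $D$, and let $1\le\rho\le4$. Suppose that
\[
T^*(X)\ge\rho D\qquad\text{and}\qquad T^*(B)\le(\rho L+1)D .
\]
Then there is a laminar family of intervals $J_p\subseteq[0,\rho L+1]$, one for each payload $p$, such that $|J_p|\ge f_p-s_p$ and $J_p$ lies in the open interval $\bigl(\rho(s_p-1),\,\rho(f_p+2)\bigr)$.
\end{lemma}

\begin{proof}
Divide all durations by $D$, and consider the windows of an optimal SP extension of $B$. They lie in $[0,\rho L+1]\subseteq[0,\rho(L+1)]$.

First we locate the pieces. By Lemma~\ref{lem:window}, the smallest interval containing the windows of one piece has length at least $\rho$. Along a strand these $L$ intervals occur in order, with disjoint interiors. The $i$th therefore starts no earlier than $\rho(i-1)$ and ends no later than $\rho L+1-\rho(L-i)=\rho i+1$. So all windows of a piece of index $i$ lie in $[\rho(i-1),\rho(i+1)]$.

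Let $P[a,b]$ be the set of those activities in pieces whose windows lie in $[a,b]$. Call a window $[a,b]$ \df{long} if $b-a\ge4\rho$. For a long window put $i=\lceil a/\rho\rceil+1$ and $j=\lfloor b/\rho\rfloor-1$. Then
\begin{equation}\label{eq:long}
1\le i<j\le L,\qquad a>\rho(i-2),\qquad b<\rho(j+2),
\end{equation}
and $P[a,b]$ contains all pieces with indices $i,\dots,j$. The pieces with indices $i$ and $i+1$ together form a connected set, because the tree of strands is connected. Every other activity in a piece is comparable with the piece of index $i$ on its own strand. Hence $P[a,b]$ is non-empty and connected whenever $[a,b]$ is long.

We now mark some nodes of the parse tree, from the root downwards, so that a marked node with window $[a,b]$ contains all of $P[a,b]$. Mark the root. If a series node is marked, mark both children. The property is preserved, since the windows of the two children have disjoint interiors and every activity has a window of positive length. If a parallel node with a long window $[a,b]$ is marked, then the connected set $P[a,b]$ lies in one of its children. Mark that child only.

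The windows of marked nodes form a laminar family. Indeed, if neither of two marked nodes is an ancestor of the other, then their lowest common ancestor has two marked children, and so is a series node.

Let $p$ be a payload. Its duration is at least $16\ge4\rho$, so every node on the path from the root to $p$ has a long window. The leaf $p$ is not marked, since it contains no activity of any piece. The last marked node on the path is therefore a parallel node, with $p$ in its unmarked child. Let $J_p=[a,b]$ be its window. Then $|J_p|\ge f_p-s_p$, and $p$ is incomparable with all of $P[a,b]$. In particular $p$ is incomparable with $X(\sigma_p,i)$ and $X(\sigma_p,j)$, for $i$ and $j$ as above. So $i\ge s_p+1$ and $j\le f_p$, and \eqref{eq:long} gives $a>\rho(s_p-1)$ and $b<\rho(f_p+2)$.
\end{proof}

\section{Bounding SP slowdown}\label{sec:kappa}

As a first use of Lemma~\ref{lem:rigid}, we describe $\kappa$ without reference to networks.

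\begin{definition}
A number $c>0$ is \df{admissible} if for every $\delta>0$ there is a finite laminar family in $[0,1]$ such that every open interval $I\subseteq[0,1]$ with $|I|\ge\delta$ contains a member of length at least $|I|/c$.
\end{definition}

\begin{theorem}\label{thm:kappa}
The constant $\kappa$ is the infimum of the admissible numbers, and $3\le\kappa\le4$.
\end{theorem}

The upper bound uses the familiar dyadic intervals. Recursive halving of the earliest-start schedule has been used before, in strip packing with precedence constraints \cite{ABI}.

\begin{proof}
Suppose $c$ is admissible. Let $G$ be a network scaled so that $T(G)=1$, and let $\delta$ be its least duration. In each earliest-start interval $I_v$ choose a member of the family with length at least $t(v)/c$. After stretching these members by the factor $c$, Lemma~\ref{lem:laminar} gives $T^*(G)\le c$. Hence $\kappa\le c$.

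An open interval $I\subseteq[0,1]$ contains an interval $[m2^{-j},(m+1)2^{-j}]$ with $m$ an integer, where $j$ is chosen so that $|I|/4\le2^{-j}<|I|/2$. Such dyadic intervals form a laminar family. So $4$ is admissible, and $\kappa\le4$.

Next we show that every $c>\kappa$ is admissible. For a large integer $L$, choose $X$ with $T(X)=1$ and $\rho=T^*(X)\ge\kappa-1/L$. Note that $1\le\rho\le\kappa\le4$. Let $B$ be the bundle over $X$ of length $L$ and unit $1$ that has one strand and all possible payloads. By Lemma~\ref{lem:easy},
\[
T^*(B)\le\kappa\,T(B)\le\kappa L\le\rho L+1 .
\]
Apply Lemma~\ref{lem:rigid} and shrink the intervals by the factor $\rho$, obtaining a laminar family in $[0,L+1]$. Given an open interval $(x,y)\subseteq[0,L+1]$ with $y-x\ge21$, consider the payload with $s_p=\lceil x\rceil+1$ and $f_p=\lfloor y\rfloor-2$. Its interval lies in $(x,y)$ and has length at least $(y-x-5)/\kappa$. This is at least $(y-x)/c$ when $y-x\ge5c/(c-\kappa)$. So if $\delta(L+1)\ge\max\{21,5c/(c-\kappa)\}$, shrinking by the further factor $L+1$ gives the required family.

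It remains to show that no $c<3$ is admissible. Suppose otherwise, put $\theta=3/c>1$, and fix an integer $j$ with $\theta^j\ge4$. Take the family for a small $\delta$. Let $m(\ell)$ be the number of members that are minimal under inclusion among those of length at least $\ell$. These have disjoint interiors, and every member of length at least $\ell$ contains one of them. Hence $m(\ell)\le1/\ell$. Cutting $[0,1]$ into parts of length $3\delta$ shows that $m(\delta)\ge1/(3\delta)-1$.

For $\ell\ge\delta$, list the minimal members from left to right as $J_1,\dots,J_{m(\ell)}$. For $1<i<m(\ell)$, the open interval from the left end of $J_{i-1}$ to the right end of $J_{i+1}$ has length at least $3\ell$. It therefore contains a member $J'_i$ of length at least $\theta\ell$. Now $J'_i$ contains an interval from the list, and $J_i$ is the only one it can contain. So no two of the $J'_i$ are nested, and they have disjoint interiors. It follows that $m(\theta\ell)\ge m(\ell)-2$. Applying this $j$ times gives
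\[
\frac1{4\delta}\ \ge\ m(\theta^j\delta)\ \ge\ \frac1{3\delta}-1-2j ,
\]
which is false for small $\delta$.
\end{proof}

\section{Achieving the bound}\label{sec:alg}

Dyadic intervals give slowdown at most $4$ in polynomial time. To approach $\kappa$ we round the network to one that can be solved exactly. The definition of $\kappa$ then bounds the result, although the algorithm does not know its value.

\begin{theorem}\label{thm:alg}
For every fixed $\epsilon>0$ there is a polynomial-time algorithm that, given a network $G$ with rational durations, finds an SP extension $H$ with $T(H)\le(\kappa+\epsilon)\,T(G)$.
\end{theorem}

The exact step is dynamic programming over down-sets, a standard method for precedence constraints of small width (see for instance \cite{GKM}).

\begin{lemma}\label{lem:dp}
If $G$ has $m$ down-sets, then an optimal SP extension of $G$ can be found in time polynomial in $m$ and the size of $G$.
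\end{lemma}

\begin{proof}
The down-sets can be listed by starting from the empty set and adding one activity at a time. Call $S$ \df{convex} if $u<v<w$ and $u,w\in S$ imply $v\in S$. The convex sets are the differences of two down-sets, so there are at most $m^2$ of them. We compute $T^*(G|_S)$, with an optimal expression, for all convex $S$ in order of size.

Single activities are trivial. If $S$ is not connected, then its components are convex, and we compose their solutions in parallel. If $S$ is connected and $|S|\ge2$, then every SP extension of $G|_S$ is a series composition. The activities of its first factor have the form $S\cap E$ for a down-set $E$ of $G$. Conversely, each down-set that splits $S$ allows such a composition. Therefore
\[
T^*(G|_S)=\min_E\ \bigl(T^*(G|_{S\cap E})+T^*(G|_{S\setminus E})\bigr),
\]
where $E$ ranges over the down-sets for which both parts are non-empty. Both parts are convex.
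\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:alg})]
Let $G$ have $n$ activities, and fix an integer $q\ge2+12/\epsilon$. Put $\mu=T(G)/(qn)$ and $t'(v)=\lceil t(v)/\mu\rceil$. Under the durations $t'$, the earliest-start intervals $I_v$ lie in $[0,M]$, where $M=(q+1)n$.

If $2^j\le t'(v)<2^{j+1}$, let $I'_v$ be the largest subinterval of $I_v$ whose ends are multiples of $2^j/q$. Then $|I'_v|\ge(1-2/q)\,t'(v)>0$. Let $G'$ be the network whose activities are the \emph{distinct} intervals $I'_v$, ordered by $\before$, with their lengths as durations. Then $T(G')\le M$.

Fix a point and a value of $j$. For an interval $I'_v$ with this $j$ that contains the point, there are at most $2q$ choices for each end. So each point lies in at most $w=4q^2(1+\log_2M)$ activities of $G'$. The intervals of a non-empty antichain all contain the largest of their left ends. Hence $G'$ has at most $1+n2^w$ antichains, which is polynomial in $n$ for fixed $q$. A down-set is determined by its antichain of maximal elements, so Lemma~\ref{lem:dp} finds an optimal SP extension $H'$ of $G'$ in polynomial time. By the definition of $\kappa$ we have $T(H')\le\kappa M$.

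In the expression for $H'$, replace each interval $I$ by the parallel composition of all $v$ with $I'_v=I$. If $u<v$ in $G$ then $I'_u\before I'_v$, so the result is an SP extension $H$ of $G$. Since $t(v)\le\mu|I'_v|/(1-2/q)$ and $\kappa\le4$,
\[
T(H)\le\frac{\mu\kappa M}{1-2/q}=\frac{q+1}{q-2}\,\kappa\,T(G)\le(\kappa+\epsilon)\,T(G).\qedhere
\]
\end{proof}

\section{Hardness below the bound}\label{sec:hard}

\begin{theorem}\label{thm:hard}
For every $c$ with $1\le c<\kappa$ there is a positive integer $D$ for which the following is NP-hard: given a network $G$ with integer durations and $T(G)=D$, distinguish the case $T^*(G)=D$ from the case $T^*(G)>cD$.
\end{theorem}

The proof takes three lemmas. The first shows that choosing which processes should lag is hard, even if any constant number of different lags is allowed. The second prepares a fixed network with slowdown above $c$. The third combines them to enlarge a gap that has already been obtained.

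We reduce from the satisfiability of a 3-CNF formula $\varphi$. For a set $U$ of variables, let $\Sigma(U)$ be the set of assignments to $U$ that satisfy every clause whose variables all lie in $U$. For $A\subseteq\Sigma(U)$ and $U'\subseteq U$, let $A|_{U'}\subseteq\Sigma(U')$ be the set of restrictions to $U'$ of members of $A$. We use the following case of the layered combinatorial gap theorem.

\begin{proposition}[Barto and Kozik {\cite[Corollary 1]{BK}}]\label{prop:BK}
For all positive integers $r$ and $d$ there are integers $n_0\ge\dots\ge n_r\ge3$ with the following property. Let $\varphi$ be a 3-CNF formula with at least $n_0$ variables. Suppose that each set $U$ of variables with $|U|\in\{n_0,\dots,n_r\}$ has a non-empty list $\Lambda(U)\subseteq\Sigma(U)$ of at most $d$ assignments. Suppose also that for every sequence $U_0\supseteq\dots\supseteq U_r$ with $|U_i|=n_i$ there are $i<i'$ such that $\Lambda(U_i)|_{U_{i'}}$ meets $\Lambda(U_{i'})$. Then $\varphi$ is satisfiable.
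\end{proposition}

Decoding a colouring into short lists, and then finding two layers on which the lists agree, is a method that comes from multilayered PCPs \cite{DGKR} and promise constraint satisfaction \cite{BWZ,BK}. We apply it to monotone colourings of a partial order.

\begin{lemma}\label{lem:colour}
Fix a positive integer $K$. From a 3-CNF formula $\varphi$ one can compute in polynomial time a finite partial order $Y$ and a non-empty family $\mathcal Q$ of non-empty connected subsets of $Y$ with the following properties.
\begin{enumerate}
\item If $\varphi$ is satisfiable, then some monotone map $\chi\colon Y\to\{0,1\}$ is non-constant on every $Q\in\mathcal Q$.
\item If $\varphi$ is unsatisfiable, then every monotone map $h\colon Y\to\{0,\dots,K\}$ is constant on some $Q\in\mathcal Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $n_0,\dots,n_r$ from Proposition~\ref{prop:BK} with $r=(K+1)^2$ and $d=2^K$. Add unused variables if necessary, so that $\varphi$ has at least $n_0$. Let $Y$ consist of all pairs $(U,A)$ with $|U|\le n_0$ and $A\subseteq\Sigma(U)$, ordered by
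\[
(U,A)\le(U',A')\quad\Longleftrightarrow\quad U\supseteq U'\ \text{ and }\ A|_{U'}\subseteq A' .
\]
For each $U$ and all $A,A'\subseteq\Sigma(U)$ with $A\cap A'=\emptyset$, the family $\mathcal Q$ contains
\[
Q(U,A,A')=\bigl\{(U,A),\,(U,A'),\,(U,A\cup A')\bigr\}\ \cup\ \bigl\{(U,A\cup A'\cup\{\pi\})\mid\pi\in\Sigma(U)\bigr\}.
\]
This set is connected, since each element is comparable with $(U,A\cup A')$. As $n_0$ is a constant, the construction takes polynomial time.

Suppose $\pi$ satisfies $\varphi$. Put $\chi(U,A)=1$ if $\pi|_U\in A$, and $\chi(U,A)=0$ otherwise. This map is monotone. On $Q(U,A,A')$ it takes the value $0$ at $(U,A)$ or at $(U,A')$, and the value $1$ at $(U,A\cup A'\cup\{\pi|_U\})$. This proves the first part.

For the second part, suppose that a monotone $h\colon Y\to\{0,\dots,K\}$ is non-constant on every $Q\in\mathcal Q$. We show that $\varphi$ is satisfiable. For each $U$ define
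\[
h_j(U)=\max\{h(U,A)\mid A\subseteq\Sigma(U),\ |A|\le2^j-1\}.
\]
The $K+2$ numbers $h_0(U)\le\dots\le h_{K+1}(U)$ lie in $\{0,\dots,K\}$, so we can choose $j\le K$ with $h_j(U)=h_{j+1}(U)$. Call this common value $g$, and call $(j,g)$ the \df{type} of $U$. Choose $\Lambda(U)$ with $|\Lambda(U)|\le2^j-1$ and $h(U,\Lambda(U))=g$.

We claim that if $U$ has type $(j,g)$, and $A,A'\subseteq\Sigma(U)$ satisfy $|A|,|A'|\le2^j-1$ and $h(U,A),h(U,A')\ge g$, then $A$ meets $A'$. Otherwise $Q(U,A,A')$ belongs to $\mathcal Q$. For each of its elements $(U,C)$, the set $C$ contains $A$ or $A'$, so $h(U,C)\ge g$. Also $|C|\le2^{j+1}-1$, so $h(U,C)\le h_{j+1}(U)=g$. Thus $h$ is constant on $Q(U,A,A')$, a contradiction.

Taking $A=A'=\Lambda(U)$ in the claim shows that $\Lambda(U)$ is non-empty. Now let $U_0\supseteq\dots\supseteq U_r$ have sizes $n_0,\dots,n_r$. There are at most $r$ types, so there are $i<i'$ such that $U_i$ and $U_{i'}$ have the same type $(j,g)$. The set $A=\Lambda(U_i)|_{U_{i'}}$ has at most $2^j-1$ elements, and monotonicity gives $h(U_{i'},A)\ge h(U_i,\Lambda(U_i))=g$. By the claim, $A$ meets $\Lambda(U_{i'})$. Proposition~\ref{prop:BK} now shows that $\varphi$ is satisfiable.
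\end{proof}

\begin{lemma}\label{lem:template}
Let $1\le c<\kappa$. There are a network $Z$, a positive integer $L$, and integers $s_v,f_v\in[0,L]$ for the activities $v$ of $Z$, such that
\begin{enumerate}
\item the duration of $v$ is $f_v-s_v\ge16$;
\item $u<v$ implies $f_u+3\le s_v$;
\item $T^*(Z)>cL+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $Z_0$ with $T(Z_0)=1$ and $T^*(Z_0)>c$. Let $[a_v,b_v]$ be its earliest-start intervals and $\tau$ its least duration. Put $s_v=\lceil La_v\rceil+3$ and $f_v=\lfloor Lb_v\rfloor$, so that the second condition holds. Let $Z$ have the order of $Z_0$ and the durations
\[
f_v-s_v\ \ge\ L(b_v-a_v)-5\ \ge\ (L-5/\tau)(b_v-a_v).
\]
For large $L$ these are at least $16$, and $T^*(Z)\ge(L-5/\tau)\,T^*(Z_0)>cL+1$.
\end{proof}

\begin{definition}
A number $\rho$ is a \df{hard ratio} if there are a positive integer $D$ and a polynomial-time map from 3-CNF formulas $\varphi$ to non-empty networks $X_\varphi$ with integer durations, such that
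\begin{itemize}
\item $T(X_\varphi)\le D$ for every $\varphi$;
\item $T^*(X_\varphi)\le D$ if $\varphi$ is satisfiable;
\item $T^*(X_\varphi)\ge\rho D$ if $\varphi$ is unsatisfiable.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:amplify}
Let $c$, $Z$ and $L$ be as in Lemma~\ref{lem:template}. If $\rho$ is a hard ratio and $1\le\rho\le c$, then $\rho+1/(2L)$ is a hard ratio.
\end{lemma}

\begin{proof}
Let $D$ and $X_\varphi$ witness that $\rho$ is a hard ratio, and note that $\rho\le4$. Define the constants
\[
k=10L,\qquad K=k^2(4L+1)D,\qquad D'=(k+1)LD .
\]
Given $\varphi$, compute $X=X_\varphi$. For the same $\varphi$, compute $Y$ and $\mathcal Q$ from Lemma~\ref{lem:colour} with this $K$.

\medskip\noindent\textbf{Construction.}
For each $Q\in\mathcal Q$ choose a sequence $y_0,\dots,y_m$ in $Q$, with $m<2|Q|$, that visits all of $Q$ and whose consecutive terms are distinct and comparable. A traversal of a spanning tree of the comparability graph gives one.

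We form a bundle $B_Q$ over $X$ of length $L$ and unit $D$, whose strands are labelled by elements of $Q$. There is a central strand labelled $y_0$. For each activity $v$ of $Z$, a path of $m$ further strands labelled $y_1,\dots,y_m$ leads away from it. Call this path, including the central strand, the \df{arm} of $v$. Each link is directed from the smaller label to the larger. The last strand on the arm of $v$ is the home of a payload with parameters $s_v$ and $f_v$. There are no other payloads.

Let $\Gamma$ be the parallel composition of all the $B_Q$. For an activity $x$ of $\Gamma$, let $\lambda(x)\in Y$ be the label of its strand, or of its home strand if $x$ is a payload. By the choice of directions, $\lambda$ is monotone.

The new network $G_\varphi$ consists of $k$ rounds of $\Gamma$. Its activities are the pairs $(x,b)$ with $x$ in $\Gamma$ and $1\le b\le k$, and $(x,b)$ has the duration of $x$. We put $(x,b)<(x',b')$ if
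\[
b=b'\ \text{ and }\ x<x',\qquad\text{or}\qquad b<b'\ \text{ and }\ \lambda(x)\le\lambda(x') .
\]
This relation is transitive because $\lambda$ is monotone. The durations are integers, and the construction takes polynomial time. By Lemma~\ref{lem:easy}, $T(G_\varphi)\le k\,T(\Gamma)\le kLD\le D'$ for every $\varphi$.

\medskip\noindent\textbf{Satisfiable case.}
Here $T^*(X)\le D$. Take $\chi$ from Lemma~\ref{lem:colour}, and colour each strand and activity of $\Gamma$ by the value of $\chi$ at its label. Let $\Gamma_0$ and $\Gamma_1$ be the subnetworks of the two colours.

Delete every link that joins strands of different colours. The trees of strands break into subtrees of one colour each. Colour never decreases along a constraint. So each relation within $\Gamma_0$ or $\Gamma_1$ is generated by constraints within that colour, and each of these networks is the parallel composition of the bundles on its subtrees. Since $\chi$ is non-constant on every $Q$, every arm has lost a link. Each subtree therefore has at most one payload, and Lemma~\ref{lem:easy} gives $T^*(\Gamma_0),T^*(\Gamma_1)\le LD$.

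Now let colour $1$ lag by one round: assign $(x,b)$ to the \df{slot} $b+\chi(\lambda(x))\in\{1,\dots,k+1\}$. If $(x,b)<(x',b')$, then neither summand decreases. So the slot does not decrease, and it stays the same only if round and colour both stay the same. The subnetwork of one slot is thus the parallel composition of a copy of $\Gamma_0$ and a copy of $\Gamma_1$, one of which is absent in the first and last slots. Composing optimal SP extensions of the non-empty slots in series gives
\[
T^*(G_\varphi)\le(k+1)LD=D' .
\]

\medskip\noindent\textbf{Unsatisfiable case.}
Here $T^*(X)\ge\rho D$. We first show that
\begin{equation}\label{eq:bundle}
T^*(B_Q)>(\rho L+1)D\qquad\text{for every }Q\in\mathcal Q .
\end{equation}
If not, Lemma~\ref{lem:rigid} gives a laminar family of intervals $J_v\subseteq[0,\rho L+1]$, one for each activity $v$ of $Z$, with $|J_v|\ge f_v-s_v$. If $u<v$ in $Z$, then $\rho(f_u+2)\le\rho(s_v-1)$, so $J_u\before J_v$. By Lemma~\ref{lem:laminar}, $T^*(Z)\le\rho L+1\le cL+1$. This contradicts the choice of $Z$.

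Now suppose that $G_\varphi$ has an SP extension $H$ with $T(H)\le k(\rho L+1)D$, and consider its windows. For $y\in Y$ and $0\le b\le k$, let $e_b(y)$ be the largest right end of the window of an activity $(x,b')$ with $b'\le b$ and $\lambda(x)\le y$. Put $e_b(y)=0$ if there is no such activity. Each $e_b$ is monotone on $Y$, takes integer values, and is at most $T(H)\le k(4L+1)D$. Hence
\[
h=e_1+\dots+e_k
\]
is a monotone map from $Y$ to $\{0,\dots,K\}$. By Lemma~\ref{lem:colour} it is constant on some $Q\in\mathcal Q$. If $y\le y'$ and $h(y)=h(y')$, then $e_b(y)=e_b(y')$ for every $b$. As $Q$ is connected, each $e_b$ takes a single value $\bar e_b$ on $Q$.

Let $x$ be an activity of $B_Q$, so that $\lambda(x)\in Q$, and let $1\le b\le k$. The window of $(x,b)$ ends no later than $e_b(\lambda(x))=\bar e_b$. Every activity counted in $e_{b-1}(\lambda(x))$ precedes $(x,b)$, so this window starts no earlier than $\bar e_{b-1}$. All windows of the copy of $B_Q$ in round $b$ therefore lie in $[\bar e_{b-1},\bar e_b]$. Lemma~\ref{lem:window} and \eqref{eq:bundle} give $\bar e_b-\bar e_{b-1}>(\rho L+1)D$. Summing over $b$ yields $T(H)\ge\bar e_k>k(\rho L+1)D$, a contradiction.

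So no such $H$ exists. Since $\rho+1/L\le5$ and $k=10L$,
\[
\frac{T^*(G_\varphi)}{D'}>\frac{k}{k+1}\Bigl(\rho+\frac1L\Bigr)\ \ge\ \rho+\frac1L-\frac5{k+1}\ \ge\ \rho+\frac1{2L}.
\]
Thus $D'$ and $G_\varphi$ witness that $\rho+1/(2L)$ is a hard ratio.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:hard})]
Fix $Z$ and $L$ for the given $c$ by Lemma~\ref{lem:template}. The number $1$ is a hard ratio, with $D=1$ and $X_\varphi$ a single activity of duration $1$. The increment $1/(2L)$ in Lemma~\ref{lem:amplify} depends only on $c$. Since $c<4$, at most $6L$ applications of that lemma produce a hard ratio $\rho>c$.

Let $D$ and $X_\varphi$ witness this, and let $G$ be the parallel composition of $X_\varphi$ with one activity of duration $D$. Then $T(G)=D$. If $\varphi$ is satisfiable then $T^*(G)=D$, and otherwise $T^*(G)\ge\rho D>cD$.
\end{proof}

\section{Conclusions and further work}

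Since $T(G)\le T^*(G)$, the algorithm of Theorem~\ref{thm:alg} approximates MSP within $\kappa+\epsilon$. An algorithm with a constant ratio $c<\kappa$ would separate the two cases of Theorem~\ref{thm:hard}. This gives the threshold.

\begin{corollary}
MSP can be approximated in polynomial time within every constant greater than $\kappa$. Unless $\mathrm{P}=\mathrm{NP}$, it cannot be approximated in polynomial time within any constant less than $\kappa$, even on networks with $T^*(G)=T(G)$. Here $3\le\kappa\le4$.
\end{corollary}

This answers the complexity questions of \cite{SG}. The decision version of MSP is NP-complete in the strong sense, because an SP expression is a certificate and the durations in Theorem~\ref{thm:hard} are bounded. The suggested $(4/3-\epsilon)$-inapproximability holds, with $\kappa$ in place of $4/3$. On the other hand MSP is in APX, so it is not exp-APX-hard under the reductions of \cite{CKST} unless $\mathrm{P}=\mathrm{NP}$. By Theorem~\ref{thm:kappa}, the bounded slowdown conjectured in \cite{Sal} does hold, but the bound is neither $4/3$ nor $2$.

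The algorithm of Section~\ref{sec:alg} computes earliest-start intervals and then ignores the precedence constraints. In the worst case nothing is gained by attending to them. Unless $\mathrm{P}=\mathrm{NP}$, there are computations that can be written with nested fork and join at no cost, but on which any given polynomial-time compiler, even with exact durations, loses a factor close to $\kappa$. Restricted networks can behave better: Lemma~\ref{lem:dp} solves MSP exactly in polynomial time when the width is bounded.

Several questions remain. The first is the value of $\kappa$, which Theorem~\ref{thm:kappa} reduces to a problem about intervals. Any sharper bound carries over to the approximation threshold at once. The second is whether the ratio $\kappa$ itself is achievable in polynomial time, and whether the exponent in Theorem~\ref{thm:alg} can be made independent of $\epsilon$. Our reduction also has very large constants, and it would be useful to know the threshold for sparse or regular networks. Finally, all our results assume a known workload. They leave open how well one can approximate the best extension chosen before the workload is known.

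\end{document}
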